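# Decoding Diffusion Maps: The Approximation Exponent at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion map embeds a $d$-dimensional data manifold in $\mathbb R^D$, and a generative model built on it needs a decoder that undoes the embedding. Li, Lindenbaum, Cheng and Cloninger gave an $L^2$ error bound of order $N^{-1/2}$ for a ReLU decoder with three hidden layers and $O(N)$ nodes. We determine the true exponent up to a constant factor. On every closed connected smooth manifold and for all large $D$, either the decoder is affine, or the best error with $L$ hidden layers and $N$ nodes is $N^{-\Theta(LD^{1/d})}$. This holds for every $L\ge1$ and in every $L^p$ norm. Diffusion decoders therefore pass the barrier $N^{-2L}$ that limits ReLU networks on Euclidean domains. The proof rests on a spectral theorem: sums of eigenfunctions of frequency at most $\mu$ realize, at every point, all Taylor polynomials of degree up to a constant times $\mu$.

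**Keywords:** diffusion maps, manifold learning, ReLU networks, approximation rates, Laplace eigenfunctions

## 1 Introduction

A generative model built on a diffusion map has two halves. The encoder $\psi$ sends a manifold $\mathcal M\subset\mathbb R^m$ to $\mathbb R^D$ by its leading eigenfunctions. The decoder recovers the ambient coordinates $\mathbf X=(X_1,\dots,X_m)$ from $\psi$, and it has to be approximated.

The main theorem of Li et al. [1, Thm 1] bounds the cost of doing so. It gives a ReLU network with three hidden layers, of sizes $4DC_{\mathcal M}$, $8dmN$ and $2mN$, whose $L^2$ error is at most $\sqrt m\,C_\psi/\sqrt N$. Its argument uses a first-order property of $\psi$, namely that $\psi$ is locally bi-Lipschitz.

Much more follows from higher-order properties. A ReLU network is piecewise affine in its input, so on each piece a decoder is a sum of eigenfunctions. We show that such sums approximate locally as well as polynomials of degree comparable to $D^{1/d}$, and that depth multiplies this gain.

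**Our contributions:** **1)** We prove that the optimal exponent is of order $LD^{1/d}$ at every depth $L$, with upper and lower bounds for each individual manifold. **2)** We give explicit exponents whenever $\psi$ is an embedding. With three hidden layers, the exponent $1/2$ of [1] becomes at least $6$, and the number of hidden nodes no longer carries the factor $m$. **3)** We prove a sharp interpolation theorem for derivatives of sums of eigenfunctions. **4)** We find exact exponents for closed curves and round $2$-spheres at sufficient depth.

## 2 Background

**Diffusion maps.** Throughout, $\mathcal M\subset\mathbb R^m$ is a smooth compact connected $d$-manifold without boundary, with the induced metric. Let $\phi_0,\phi_1,\dots$ be an orthonormal basis with $-\Delta\phi_j=\mu_j^2\phi_j$ and $0=\mu_0<\mu_1\le\cdots$. The diffusion map [2] at a fixed time $t$ is
$$\psi=(e^{-t\mu_1^2}\phi_1,\dots,e^{-t\mu_D^2}\phi_D).$$
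The affine functions of $\psi$ form the space $E=\operatorname{span}(\phi_0,\dots,\phi_D)$.

We call $D$ *admissible* if $\psi$ is an embedding. This is the setting of [1], where $\psi$ is locally bi-Lipschitz and $\mathbf X$ is a function of $\psi$. We say that *the decoder is affine* if every $X_i$ lies in $E$. In that case there is nothing to approximate.

**ReLU decoders.** A ReLU network alternates affine maps with the coordinatewise function $\sigma(t)=\max(t,0)$, and ends with an affine map. As in [1], weights are unrestricted. Define
$$\operatorname{err}_{L,p}(N)=\inf_f\|\mathbf X-f\circ\psi\|_{L^p(\mathcal M;\mathbb R^m)},$$
where $f$ has at most $L$ hidden layers and at most $N$ hidden nodes in total. The *decoding exponent* is
$$\alpha_{L,p}=\sup\{a:\operatorname{err}_{L,p}(N)=O(N^{-a})\text{ as }N\to\infty\}.$$
Integrating over $\psi(\mathcal M)$ instead of $\mathcal M$ changes only constants.

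**Jets.** The $k$-jet $j_x^kg$ is the Taylor polynomial of degree $k$ of $g$ at $x$, taken in a chart. The space of all $k$-jets at $x$ is $J_x^k$. Two integers will control the exponent:

- $\kappa$ is the largest integer such that $j_x^{\kappa-1}E=J_x^{\kappa-1}$ for every $x$.
- $\nu$ is the least integer such that, for some $i$, we have $j_x^\nu X_i\notin j_x^\nu E$ throughout a nonempty open set.

Clearly $\kappa\le\nu$, and $\kappa\ge2$ for admissible $D$.

## 3 Motivation and related work

The bound in [1] combines the eigenfunction charts of Jones, Maggioni and Schul [3] with the ReLU wavelets of Shaham, Cloninger and Coifman [4]. Later results for $s$-Hölder functions on manifolds [5, 6] apply to the decoder and give faster rates. Nagler and Langer [7] obtain $N^{-2s/d}$ with width $O(N)$ and a depth that depends on $s$, and Nagler [8] obtains the sharp logarithmic factor on cubes. For analytic functions on cubes, Lai, Sun and Wang [9] obtain $N^{-cL}$ in a range of large widths and depths.

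On Euclidean domains there is a barrier. No non-affine smooth function can be approximated faster than $N^{-2L}$ with $L$ hidden layers [10, 11, 12]. Hence no argument that approximates a smooth extension of the decoder on an open subset of $\mathbb R^D$ can give an exponent above $2L$. Our exponents exceed $2L$ by a factor that tends to infinity with $D$. Our lower bound adapts the counting of affine pieces in [10, 11, 12] to curved domains.

On the spectral side, quantitative embedding theorems are due to Bates [13] and Portegies [14]. Wang and Zhu [15] study second-order jets of heat kernel embeddings. That $E$ spans the jets of any *fixed* order for large $D$ follows from density. We need an order proportional to the frequency, and this appears to be new. It is a counterpart to the vanishing-order bound of Donnelly and Fefferman [16] and its versions for sums of eigenfunctions [17, 18].

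We borrow several techniques. Harmonic extension to $\mathcal M\times\mathbb R$ and the frequency function of Almgren and Garofalo–Lin are standard in unique continuation [18, 19, 20]. Networks that update a vector by digit-dependent matrices appear in Daubechies et al. [21]. The use of medians to pass to the uniform norm comes from Lu et al. [22] and Siegel [23].

## 4 Method

### 4.1 Local affine decoders

The bundle map $\mathcal M\times E\to J^{\kappa-1}$ is onto, so it has a smooth right inverse. Applying this inverse to $j_y^{\kappa-1}g$ gives a function $\Pi_yg\in E$, linear in $g$ and smooth in $y$, with
$$|g(x)-\Pi_yg(x)|\le C\|g\|_{C^\kappa}\operatorname{dist}(x,y)^\kappa. \tag{1}$$
Thus one affine piece has error $O(h^\kappa)$ on a cell of diameter $h$. The task is to use about $N^L$ cells in each direction with only $N$ nodes.

### 4.2 Gates

A *gate* computes $u\,\mathbf 1[v\ge0]$, where $u$ and $v$ are affine functions of the previous layer. We simulate it by a pair of steep ReLU nodes, a familiar device:
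$$g_\lambda(u,v)=\sigma(\lambda^2v+\lambda+u)-\sigma(\lambda^2v+\lambda).$$
Directly from the formula,
$$|g_\lambda(u,v)|\le|u|,\qquad g_\lambda(u,v)=u\,\mathbf 1[v\ge0]\quad\text{if }|u|\le\lambda,\ v\notin(-2/\lambda,0). \tag{2}$$
Replacing every gate of a gated network $f$ gives a ReLU network $f_\lambda$ with the same depth and twice as many nodes. Induction over the layers, using (2), gives two properties.

**(G1)** The maps $f_\lambda$ are uniformly bounded on bounded sets, and at each point $f_\lambda=f$ for all large $\lambda$. Hence $f_\lambda\circ\psi\to f\circ\psi$ in $L^p$ for $p<\infty$.

**(G2)** There is a finite union $\mathcal H$ of hyperplanes, depending only on the hidden layers, such that on each compact set disjoint from $\mathcal H$ we have $f_\lambda=f$ for all large $\lambda$.

For (G2), note that each $v$ agrees pointwise with one of finitely many affine functions of the input. Let $\mathcal H$ be the union of the zero sets of the nonconstant ones. On the compact set, the negative values of $v$ are then bounded away from zero.

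### 4.3 Selection

Let $v$ be affine in the previous layer, and cover its range by $S$ disjoint intervals $[t_i,t_{i+1})$. Given affine functions $u_i$ of that layer, the expression
$$\sum_i\big(u_i\mathbf 1[v\ge t_i]-u_i\mathbf 1[v\ge t_{i+1}]\big)$$
equals $u_i$ when $v$ lies in the $i$-th interval. We call this *selecting on $v$*. It costs one layer and $2S$ gates per output.

## 5 Theory

In this section we state the results. They are proved in Appendix A.2.

**Theorem 1.** *There are $c,C,D_0>0$, depending only on the Riemannian manifold $\mathcal M$, with the following property. Every $D\ge D_0$ is admissible, and either the decoder is affine or*
$$c\,L\,D^{1/d}\ \le\ \alpha_{L,p}\ \le\ C\,L\,D^{1/d}\qquad\text{for all }L\ge1,\ 1\le p\le\infty .$$

In particular, one hidden layer reaches any prescribed polynomial rate in the uniform norm, once $D$ is a large enough constant. The theorem has a network part and a spectral part. The network part holds for every admissible $D$.

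**Theorem 2.** *Let $D$ be admissible.*

*(i) Let $L\ge2$, $1\le p<\infty$, and*
$$a_L=L\kappa-\lceil\kappa/L\rceil+1 .$$
*For every $\varepsilon>0$ there are $r$ and $C$ such that, for all $N\ge1$,*
$$\operatorname{err}_{L,p}(N)\le C\,\|\mathbf X\|_{H^r(\mathcal M;\mathbb R^m)}\,N^{-a_L+\varepsilon}.$$
*They depend only on the Riemannian manifold and on $\psi,L,p,\varepsilon$, and not on $m$.*

*(ii) If the decoder is not affine, then for every $L\ge1$ there is $c>0$ such that $\operatorname{err}_{L,1}(N)\ge cN^{-L\nu}$ for all $N\ge1$.*

At the depth used in [1] we have $a_3\ge\max(6,\,8\kappa/3)$. If $\kappa=\nu$, the ratio of the two exponents in Thm 2 is at least $1-L^{-2}$. If also $L\ge\kappa$, they coincide and $\alpha_{L,p}=L\kappa$.

A network with $N$ hidden nodes has $O(N^2)$ weights when $D$ and $m$ are fixed. So the three-layer exponent is at least $3$ even if size is measured by weights. The proof of (i) uses only that $\psi$ is a smooth embedding, so it also covers diffusion maps of other smooth kernels.

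**Theorem 3.** *There are $c,C>0$, depending only on the Riemannian manifold $\mathcal M$, such that for every $D$ and every $x\in\mathcal M$:*

*(i) $j_x^k:E\to J_x^k$ is onto if $k\le c\mu_{D+1}-C$;*

*(ii) $j_x^k:E\to J_x^k$ is one-to-one if $k\ge C(\mu_D+1)$.*

*Moreover:*

*(iii) if the decoder is not affine and $j_x^K$ is one-to-one on $E$ for every $x$, then $\nu\le K+1$.*

Part (i) is the new statement. Its order is optimal by Weyl's law and a dimension count. Part (ii) is a vanishing-order bound of the kind proved in [16, 17, 18]; we include a proof because the same lemma gives it.

The idea for (i) is that a linear relation among the $k$-jets of $\phi_0,\dots,\phi_D$ produces a harmonic function on $\mathcal M\times\mathbb R$ with one pole. The pole has order at most $k+d$, and the function decays like $e^{-\mu_{D+1}|t|}$. A frequency function defined on the *outside* of small balls shows that fast decay forces a pole of high order.

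## 6 Examples

In both examples we assume that the decoder is not affine and that $p<\infty$.

### 6.1 Closed curves

Let $d=1$ and let $D$ be even. Then $E$ consists of the trigonometric polynomials of degree at most $D/2$ in normalized arclength. It is the solution space of a linear differential equation of order $D+1$, so $j_x^D$ is bijective on $E$. By Thm 3(iii), $\kappa=\nu=D+1$. Hence
$$\alpha_{L,p}=L(D+1)\qquad\text{for }L\ge D+1 .$$
A closed curve with two latent coordinates is the model for the rotating figurine in [1]. With three hidden layers its exponent is exactly $9$.

### 6.2 Spheres

Let $\mathcal M\subset\mathbb R^m$ be any isometric copy of a round $2$-sphere, and let $D+1=(k+1)^2$ with $k\ge1$. In a stereographic coordinate $\zeta$, the complexification of $E$ is
$$(1+|\zeta|^2)^{-k}\operatorname{span}\{\zeta^a\bar\zeta^b:0\le a,b\le k\}.$$
This space contains all $k$-jets. It is also the set of $u$ for which $\partial_\zeta^{k+1}$ and $\partial_{\bar\zeta}^{k+1}$ both annihilate $(1+|\zeta|^2)^ku$. A coordinate $X_i\notin E$ violates one of these equations on an open set. Thus $\kappa=\nu=k+1$, and
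$$\alpha_{L,p}=L\sqrt{D+1}\qquad\text{for }L\ge\sqrt{D+1}.$$

## 7 Discussion

We have shown that depth and $D^{1/d}$ enter the decoding exponent as a product. The results are asymptotic in $N$, with prefactors that depend on $D$ and $L$, and they measure error on the exact latent manifold. We obtain the exact exponent only when $\kappa=\nu\le L$ and $p<\infty$. Two questions remain: (1) is the loss $\lceil\kappa/L\rceil-1$ in Thm 2 necessary when $d\ge2$, and (2) how much of the gain survives when the weights are bounded or the eigenfunctions are estimated from samples?

## A Appendix

### A.1 Results from elliptic theory

Let $Y=\mathcal M\times\mathbb R$ with the product metric. We use the following classical facts.

**(R1)** Weyl's law gives $\mu_j\asymp j^{1/d}$. The eigenfunction expansion of a smooth function converges in every $C^r$ norm.

**(R2)** The three-ball inequality [19, 20]: for every sufficiently small $\rho$ there are $C$ and $\theta\in(0,1)$ such that, for all $y\in Y$ and all $U$ harmonic in $B(y,4\rho)$,
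$$\sup_{B(y,2\rho)}|U|\le C\Big(\sup_{B(y,\rho)}|U|\Big)^{\theta}\Big(\sup_{B(y,4\rho)}|U|\Big)^{1-\theta}.$$
In particular, harmonic functions have unique continuation from open sets.

Fix a small $r_0$, with $4r_0$ less than $1$ and less than the injectivity radius. Suppose $U$ is harmonic with $|U|\le1$ on the $r_0/2$-neighborhood of a curve from $y$ to $y'$. Iterating the inequality with $\rho=r_0/8$ gives
$$\sup_{B(y',r_0/8)}|U|\le C\Big(\sup_{B(y,r_0/8)}|U|\Big)^{c}, \tag{A.1}$$
where $c,C>0$ depend only on $\mathcal M$ and on a bound for the length of the curve.

**(R3)** The supremum of a harmonic function on a ball of fixed radius is at most $C$ times its $L^2$ norm on the doubled ball. The Dirichlet Green function of a small ball in $Y$ satisfies $|\nabla_{y'}^kG(y,y')|\le C_k\operatorname{dist}(y,y')^{-d-k}$ for $y,y'$ in the concentric half ball.

### A.2 Proofs

#### Proof of Theorem 1

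We deduce the theorem from Thms 2 and 3 and the following uniform estimates, which are proved last.

**Theorem 4.** *(i) There is $D_1$, depending only on the Riemannian manifold, such that every $D\ge D_1$ is admissible and, if also $\kappa\ge4d+6$, satisfies $\alpha_{1,\infty}\ge\kappa/(16d)$.*

*(ii) There is $L_d$, depending only on $d$, such that $\alpha_{L+L_d,\infty}\ge a_L$ for all admissible $D$ and all $L\ge2$.*

Let $D$ be large and suppose the decoder is not affine. Thm 3 and (R1) give
$$cD^{1/d}\le\kappa\le\nu\le CD^{1/d}.$$
By Thm 2(ii), $\alpha_{L,p}\le\alpha_{L,1}\le L\nu$.

In the other direction, $\alpha_{L,p}\ge\alpha_{L,\infty}$. If $L\ge2L_d+2$, Thm 4(ii) gives $\alpha_{L,\infty}\ge(L-L_d-1)\kappa\ge L\kappa/2$. For smaller $L$, Thm 4(i) gives $\alpha_{L,\infty}\ge\kappa/(16d)\ge c_dL\kappa$. ∎

#### Proof of Theorem 2(i)

After an invertible affine change of the input, $Z=\psi(\mathcal M)$ lies in $(0,1)^D$. Identify $\mathcal M$ with $Z$, so that $E$ consists of the restrictions of affine functions. Write $\bar z=(1,z)$.

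Let $F$ be one coordinate of $\mathbf X$. Every step below is linear in $F$ and involves finitely many of its derivatives. The error terms involving $F$ therefore have constants at most $C\|F\|_{H^r}$ for a suitable $r$. Put
$$q=\kappa-\lceil\kappa/L\rceil=\lfloor(L-1)\kappa/L\rfloor .$$
Then $q\le\kappa-1$ and $a_L=(L-1)\kappa+q+1$.

*Step 1: an expansion beyond order $\kappa$.* Choose a finite set $W$ of vectors in $\mathbb R^D$, each with nonnegative entries summing to one, such that for every $b<2\kappa$ the powers $(w\cdot v)^b$, $w\in W$, span the homogeneous polynomials of degree $b$ in $v$. This is possible because the positive orthant has nonempty interior.

For $\kappa\le b<2\kappa$, let $P_b(t,s)=\sum_{i\le q}c_{b,i}t^{b-i}s^i$ be the Taylor polynomial of degree $q$ of $s\mapsto s^b$ at $t$. For $y,z\in Z$ put $s_w(y,z)=w\cdot(z-y)$ and
$$B_{w,b}(y,t;z)=\sum_{i\le q}c_{b,i}\,t^{b-i}\,\Pi_y\big[s_w(y,\cdot)^i\big](z).$$
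This function is affine in $z$, polynomial in $t$ and smooth in $y$. By (1),
$$B_{w,b}(y,t;z)=P_b(t,s_w)+\sum_{i\le q}c_{b,i}t^{b-i}R_{w,i}(y,z),\qquad R_{w,i}=O(|z-y|^\kappa). \tag{A.2}$$
Set $G_{w,b}(y,z)=B_{w,b}(y,s_w(y,z);z)$. Since $P_b(s,s)=s^b$ and $q<\kappa$, we have
$$G_{w,b}=s_w^b+O(|z-y|^{b+1}).$$

Suppose that $S(y,z)$ is smooth on $Z\times Z$ and is $O(|z-y|^b)$. Its Taylor term of degree $b$ in $z$ is a homogeneous polynomial on the tangent space at $y$, depending smoothly on $y$. Extend this polynomial to $\mathbb R^D$ by orthogonal projection, and write it as $\sum_w\rho_{w,b}(y)(w\cdot v)^b$ with smooth coefficients. Then $S-\sum_w\rho_{w,b}G_{w,b}$ is smooth and is $O(|z-y|^{b+1})$.

Start with $S=F(z)-\Pi_yF(z)$ and apply this for $b=\kappa,\dots,2\kappa-1$. We obtain
$$F(z)=\Pi_yF(z)+\sum_{w,b}\rho_{w,b}(y)\,G_{w,b}(y,z)+O(|z-y|^{2\kappa}). \tag{A.3}$$

*Step 2: rounding.* For a large integer $n$, put
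$$h=n^{1-L},\qquad\delta=n^{-L},\qquad\hat z=h\lfloor z/h\rfloor,\qquad\tau_w=\delta\lfloor w\cdot(z-\hat z)/\delta\rfloor ,$$
where vectors are rounded coordinatewise. Let $y$ be the nearest point of $Z$ to $\hat z$, and let $t_w=\tau_w+w\cdot(\hat z-y)$. Then $|z-y|$, $|s_w|$ and $|t_w|$ are $O(h)$, and $|t_w-s_w|\le\delta$.

By (A.2) and Taylor's theorem,
$$|B_{w,b}(y,t_w;z)-G_{w,b}(y,z)|\le Ch^{b-q-1}\big(\delta^{q+1}+\delta h^\kappa\big).$$
Our choice of $q$ gives $h^\kappa\le\delta^q$. The right side is therefore $O(h^{\kappa-q-1}\delta^{q+1})=O(n^{-a_L})$. Also $h^{2\kappa}\le n^{-L\kappa}\le n^{-a_L}$, because $L\ge2$.

Substitute into (A.3) and expand in powers of $\tau_w$. Uniformly on $Z$,
$$F(z)=\sum_{w\in W}\sum_{0\le j<2\kappa}\tau_w^j\,\langle A_{w,j}(\hat z),\bar z\rangle+O(n^{-a_L}). \tag{A.4}$$
The $A_{w,j}$ are smooth $\mathbb R^{D+1}$-valued functions on a tubular neighborhood of $Z$, and they do not depend on $n$.

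Multiply them by a cutoff that equals one near $Z$ and is supported in $(0,1)^D$, and expand them in Fourier series. Fix $\eta>0$. By smoothness, discarding the frequencies $\ell\in\mathbb Z^D$ with $|\ell|_1>n^\eta$ costs $O(n^{-a_L})$. With $\mathbf e(t)=e^{2\pi it}$, it remains to compute the real and imaginary parts of
$$\mathbf e(\ell\cdot\hat z)\,\tau_w^j\,\bar z,\qquad|\ell|_1\le n^\eta. \tag{A.5}$$

*Step 3: computing (A.5) exactly.* Write $\xi=\ell\cdot z$ and $[t]_i=n^{-i}\lfloor n^it\rfloor$. We arrange that, for $1\le i\le L-1$, the quantities
$$z,\qquad[z]_i,\qquad[\xi]_i,\qquad S_i=\mathbf e([\xi]_i)\,\bar z$$
are affine functions of the gates in layer $i$.

The vector $z$ is carried by gates that are always open. In the first layer, select on $\xi$ among $O((1+|\ell|_1)n)$ intervals of length $1/n$. On each of them $[\xi]_1$ is constant and $S_1$ is affine in $z$.

In layer $i\ge2$, select on $\xi-[\xi]_{i-1}$ among the $n$ intervals $[gn^{-i},(g+1)n^{-i})$, $0\le g<n$. On the interval with index $g$,
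$$[\xi]_i=[\xi]_{i-1}+gn^{-i},\qquad S_i=\mathbf e(gn^{-i})\,S_{i-1},$$
and both are affine in the previous layer. The coordinates of $[z]_i$ are obtained in the same way.

After layer $L-1$ we have $\hat z=[z]_{L-1}$. The phase of $S_{L-1}$ is $[\ell\cdot z]_{L-1}$, whereas we need $\ell\cdot\hat z$. The discrepancy is a small integer carry:
$$k=\big([\xi]_{L-1}-\ell\cdot\hat z\big)/h\in\mathbb Z,\qquad|k|\le|\ell|_1+1 .$$
The last layer corrects the carry and computes $\tau_w$ at once. The quantity
$$v=k+w\cdot(z-\hat z)/h$$
is affine in layer $L-1$, and its second term lies in $[0,1)$. Thus $\lfloor nv\rfloor=nk+\tau_w/\delta$ determines both $k$ and $\tau_w$. Select on $v$ among $O((1+|\ell|_1)n)$ intervals of length $1/n$, and output $\mathbf e(-kh)\,\tau_w^j\,S_{L-1}$. This equals (A.5).

*Step 4: counting.* All the terms (A.5) together use $L$ layers and $O(n^{1+(D+1)\eta})$ gates. The gates do not depend on $F$, so they serve all $m$ coordinates. Squaring and summing the coordinate errors gives a gated network with uniform error at most $C\|\mathbf X\|_{H^r}n^{-a_L}$.

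Apply (G1), choose $\eta$ small in terms of $\varepsilon$, and take the largest $n$ that $N$ allows. For bounded $N$ the zero network suffices. ∎

#### Proof of Theorem 2(ii)

By Thm 3, whose proof is independent of this one, $\nu$ is finite and there is $K\ge\nu$ such that $j_x^K$ is one-to-one on $E$ for all $x$.

Choose $F=X_i$ and a coordinate patch $O$ on which $j_x^\nu F\notin j_x^\nu E$. Shrink $O$ so that $j_x^\nu E$ has constant dimension, and then so that
$$|j_x^\nu(F-u)|\ge c\qquad\text{for all }x\in O,\ u\in E. \tag{A.6}$$

*Step 1: zeros on coordinate lines.* Let $\Phi=(\phi_0,\dots,\phi_D)$ and fix a coordinate direction $l$. Let $r\le D+1$ be the largest integer such that $\Phi,\partial_l\Phi,\dots,\partial_l^{r-1}\Phi$ are independent at some point of $O$. Near that point they stay independent, and $\partial_l^r\Phi$ is a smooth combination of them. So there all $u\in E$ satisfy one equation
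$$\partial_l^ru=\sum_{i<r}b_i\,\partial_l^iu$$
with bounded coefficients. Shrink $O$ in this way for each $l$ in turn, and take a closed cube $Q\subset O$ of small side $\ell$.

Suppose $u\in E$ has $r$ zeros on a segment of $Q$ in direction $l$. By Rolle's theorem, $\|\partial_l^iu\|_\infty\le\ell^{r-i}\|\partial_l^ru\|_\infty$ on that segment for $i<r$. The equation gives $\|\partial_l^ru\|_\infty\le C\ell\|\partial_l^ru\|_\infty$, so $u$ vanishes on the segment if $C\ell<1$. Hence on every coordinate segment in $Q$, each $u\in E$ either vanishes identically or has at most $D$ zeros.

*Step 2: most small grids lie in one piece.* Let $f$ have at most $L$ hidden layers and $N$ hidden nodes. Its *pattern* at $x$ is the list of signs of all preactivations at $\psi(x)$. Where the signs in earlier layers are fixed, each preactivation agrees with an element of $E$. By Step 1 and induction over the layers, at most $(DN+1)^L$ points cut each coordinate segment into intervals of constant pattern.

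By Fubini's theorem, the points $x$ for which $x$ and $x+he_l$ lie in $Q$ and have different patterns form a set of measure at most $ChN^L$. Let $\Gamma=\{0,\dots,K\}^d$, let $Q'$ be the concentric half cube, and put $h=c_1N^{-L}$ with $c_1$ small. Take a union bound over the edges of $\Gamma$. For at least half of the points $x\in Q'$, the pattern is constant on $x+h\Gamma$. For such $x$, the $i$-th coordinate $f_i\circ\psi$ agrees on $x+h\Gamma$ with some $u_x\in E$.

*Step 3: the error on one grid.* Fix a norm on $E'=E+\mathbb RF$. By (A.6) and the choice of $K$, the map $j_x^K$ is one-to-one on $E'$. By compactness, $\|g\|\le C|j_x^Kg|$ for all $g\in E'$ and $x\in Q'$.

A polynomial of degree at most $K$ is determined by its values on $\Gamma$. Taylor's theorem therefore gives
$$\max_{\gamma\in\Gamma}|g(x+h\gamma)|\ \ge\ c\sum_{|\beta|\le K}h^{|\beta|}|\partial^\beta g(x)|-Ch^{K+1}\|g\|\ \ge\ c'h^\nu|j_x^\nu g|.$$
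The last inequality holds for small $h$, since the sum is at least a constant times $h^K\|g\|$.

Take $g=F-u_x$, use (A.6), and integrate over the points $x$ found in Step 2. This yields $|\Gamma|\int_Q|F-f_i\circ\psi|\ge ch^\nu$, as required. ∎

#### Proof of Theorem 3

Fix $x\in\mathcal M$. Let $o=(x,0)\in Y$, let $\varrho$ be the distance to $o$, and let $B_r=B(o,r)$. Constants without subscripts depend only on $\mathcal M$. We treat two cases together.

- **Case $+$.** $U$ is harmonic and nonconstant on $Y$, and $\Omega_r=B_r$.
- **Case $-$.** $U\not\equiv0$ is harmonic on $Y\setminus\{o\}$, both $U$ and $\nabla U$ decay exponentially as $|t|\to\infty$, and $\Omega_r=Y\setminus\overline{B_r}$.

For $0<r\le2r_0$ define
$$H(r)=\int_{\partial B_r}U^2,\qquad I(r)=\int_{\Omega_r}|\nabla U|^2=\pm\int_{\partial B_r}U\,\partial_\varrho U,\qquad\mathcal F(r)=\frac{rI(r)}{H(r)}.$$
Unique continuation gives $I>0$, and hence $H>0$. Since $\Delta\varrho=d/\varrho+O(\varrho)$,
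$$H'=\big(d/r+O(r)\big)H\pm2I,\qquad\text{so}\qquad r(\log H)'=\pm2\mathcal F+O(1). \tag{A.7}$$

**Lemma 5.** *Let $0<r\le R\le2r_0$. In case $+$ we have $\mathcal F(r)\le C\mathcal F(R)$. In case $-$ we have $\mathcal F(r)\ge\mathcal F(R)/C$.*

*Proof.* Let $V=\chi(\varrho)\,\varrho\nabla\varrho$, where $\chi=1$ on $[0,2r_0]$ and $\chi=0$ beyond $3r_0$. Then $\nabla V=\mathrm{Id}+O(\min(\varrho^2,1))$ on all of $Y$. Where $U$ is harmonic, Rellich's identity reads
$$\operatorname{div}\big(|\nabla U|^2V-2\langle V,\nabla U\rangle\nabla U\big)=|\nabla U|^2\operatorname{div}V-2\langle\nabla_{\nabla U}V,\nabla U\rangle .$$
Integrate it over $\Omega_r$ and use $I'=\pm\int_{\partial B_r}|\nabla U|^2$. This gives
$$I'=\pm2\int_{\partial B_r}(\partial_\varrho U)^2+\frac{d-1}{r}I+O\Big(\frac Jr\Big),\qquad J=\int_{\Omega_r}\min(\varrho^2,1)|\nabla U|^2. \tag{A.8}$$

We claim that $J\le Cr^\gamma I$ for some $\gamma\in(0,1]$ depending only on $\mathcal M$. This is immediate in case $+$.

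In case $-$ we use Widman's hole-filling argument. For $r\le r_0$, let $\bar U$ be the mean of $U$ on $B_{2r}\setminus B_r$. Let $\omega$ vanish on $B_r$, equal one outside $B_{2r}$, and satisfy $|\nabla\omega|\le2/r$. Test the equation with $\omega^2(U-\bar U)$; there is no term at infinity because $\nabla U$ decays. With the Poincaré inequality on the connected annulus, we get
$$I(2r)\le Cr^{-2}\int_{B_{2r}\setminus B_r}|U-\bar U|^2\le C\big(I(r)-I(2r)\big).$$
Thus $I(2r)\le\frac{C}{C+1}I(r)$. For $r\le r_0^2$, iteration gives $I(\sqrt r)\le Cr^\gamma I(r)$, and so
$$J\le rI(r)+I(\sqrt r)\le Cr^\gamma I(r).$$
For $r>r_0^2$ the bound $J\le I$ suffices. This proves the claim.

Combining (A.7) and (A.8),
$$(\log\mathcal F)'=\pm2\left(\frac{\int_{\partial B_r}(\partial_\varrho U)^2}{I}-\frac IH\right)+O(r^{\gamma-1}).$$
The bracket is nonnegative by the Cauchy–Schwarz inequality, and $r^{\gamma-1}$ is integrable at zero. The lemma follows. ∎

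*Part (i).* Suppose that $j_x^kE\ne J_x^k$. Then there is a nonzero distribution $P$, supported at $x$ and of order at most $k$, with $P(\phi_j)=0$ for all $j\le D$. Put $\mu=\mu_{D+1}$ and
$$U(y,t)=\sum_{j>D}\frac{P(\phi_j)}{2\mu_j}\,e^{-\mu_j|t|}\,\phi_j(y).$$
The coefficients grow at most polynomially. So the series converges in distributions, and $-\Delta_YU=P\otimes\delta_0$. By elliptic regularity $U$ is smooth away from $o$, and it falls under case $-$.

Near $o$, the function $U$ differs by a harmonic function from $P\otimes\delta_0$ applied to the second variable of the Green function. By (R3), $|U|\le C_U\varrho^{-d-k}$. Hence
$$H(r)\le C_U\,r^{-d-2k}\qquad\text{as }r\to0. \tag{A.9}$$

Normalize $U$ so that $\sup_{\Omega_{3r_0/2}}|U|=1$. By the maximum principle, $|U|=1$ somewhere on $\partial B_{3r_0/2}$. By (R3), $H(r_1)\ge c$ for some $r_1\in[r_0,2r_0]$.

For $|t|\ge1$, Parseval's identity gives
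$$\|U(\cdot,t)\|_2\le e^{-\mu(|t|-1)}\|U(\cdot,1)\|_2\le Ce^{-\mu(|t|-1)}.$$
By (R3), $|U|\le Ce^{-\mu}$ for $|t|\ge3$. Each point of $\partial B_{2r_0}$ is joined to $\{|t|=4\}$ by a vertical segment that avoids $B_{2r_0}$. The $r_0/2$-neighborhood of this segment lies in $\Omega_{3r_0/2}$. So (A.1) gives $H(2r_0)\le Ce^{-c\mu}$.

Integrating (A.7) from $r_1$ to $2r_0$ yields some $R\in[r_0,2r_0]$ with $\mathcal F(R)\ge c\mu-C$. By Lemma 5, after changing the constants, $\mathcal F(r)\ge c\mu-C$ for all $r\le r_0$. Integrating (A.7) again gives
$$H(r)\ge c_U\,r^{-(c\mu-C)}.$$
Comparison with (A.9) as $r\to0$ shows that $2k+d\ge c\mu-C$. This proves (i), after adjusting the constants.

*Part (ii).* Let $u=\sum_{j\le D}b_j\phi_j$ satisfy $\|u\|_2=1$ and $j_x^ku=0$. Put $\Lambda=\mu_D+1$ and $U=\sum_{j\le D}b_j\cosh(\mu_jt)\phi_j$. This function falls under case $+$. It is even in $t$, and $\partial_t^{2i}U(\cdot,0)=(-\Delta)^iu$. Hence $U=O(\varrho^{k+1})$.

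By (R3), $|U|\le e^{C\Lambda}$ for $|t|\le1$. Also $\max|u|\ge c$. Apply (A.1) to $e^{-C\Lambda}U$ along a shortest curve in $\mathcal M\times\{0\}$ from $o$ to a maximum point of $|u|$. This gives $\sup_{B_{r_0/8}}|U|\ge e^{-C\Lambda}$.

By the maximum principle and (R3), $H(r_1)\ge e^{-C\Lambda}$ for some $r_1\in[r_0/2,r_0]$. Since $H(2r_0)\le e^{C\Lambda}$, (A.7) gives $\mathcal F(R)\le C\Lambda$ for some $R\in[r_1,2r_0]$. Lemma 5 and (A.7) now give $H(r)\ge c_Ur^{C\Lambda}$ for small $r$. Comparing with $U=O(\varrho^{k+1})$, we get $k<C\Lambda$.

*Part (iii).* Let $X_i\notin E$. The spaces $j_x^{K+1}E$ have constant dimension $D+1$, so the set where $j_x^{K+1}X_i\notin j_x^{K+1}E$ is open. Suppose it is empty. Then there are smooth functions $b_j$ on $\mathcal M$ such that, in every chart,
$$\partial^\beta X_i=\sum_{j\le D}b_j\,\partial^\beta\phi_j\qquad\text{for }|\beta|\le K+1 .$$
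Differentiating the identities with $|\beta|\le K$ gives $\sum_j(\partial_lb_j)\,j_x^K\phi_j=0$ for each $l$. By injectivity and connectedness, the $b_j$ are constant. Then $X_i\in E$, a contradiction. ∎

#### Proof of Theorem 4

*Part (i), Step 1: squared distances in $E$.* Fix any smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space, and let $\mathcal P_D$ be the orthogonal projection onto $E$. By (R1), $\mathcal P_D\iota$ is an embedding for all large $D$. It is an affine image of $\psi$, so all large $D$ are admissible. Fix one admissible value $D'$, and let $\Pi'_y$ be the operator of Section 4.1 for $D'$, constructed to match $1$-jets only.

The functions $b_y=|\iota-\iota(y)|^2$ form a bounded subset of a finite-dimensional space. So $g_y=b_y-\mathcal P_Db_y$ tends to zero in $C^2$, uniformly in $y$. For $D\ge D'$ put
$$v_y=\mathcal P_Db_y+\Pi_y'g_y\in E.$$
Then $b_y-v_y=g_y-\Pi'_yg_y=o(1)\operatorname{dist}(\cdot,y)^2$ as $D\to\infty$. Hence, for $D\ge D_1$, the function $v_y(x)$ is smooth in $(x,y)$ and comparable to $\operatorname{dist}(x,y)^2$. Fix such a $D$.

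*Step 2: a reproducing formula.* Let $q=\lfloor\kappa/4\rfloor$. For small $h>0$ put
$$\beta_y=(1-v_y/h^2)^q,\qquad k_y=\beta_y\,\mathbf 1[v_y\le h^2],\qquad\omega_h(x)=h^{-d}\int_{\mathcal M}k_y(x)\,dy .$$
The function $y\mapsto v_y(x)$ has a nondegenerate minimum, equal to zero, at $x$. By the Morse lemma with parameters, locally in $x$,
$$\omega_h(x)=\int_{|\zeta|\le1}(1-|\zeta|^2)^q\,\mathcal J(x,h\zeta)\,d\zeta$$
with $\mathcal J$ smooth and positive. So, for a coordinate $F$ of $\mathbf X$, the functions $F_h=F/\omega_h$ are bounded in $C^\kappa$ uniformly in small $h$. They satisfy
$$F(x)=h^{-d}\int_{\mathcal M}F_h(x)\,k_y(x)\,dy .$$

*Step 3: discretization.* A partition of unity and composite tensor quadrature give at most $n$ nodes $y_i$, with weights satisfying $\sum|\theta_i|\le C$, whose quadrature error is at most $Cn^{-q/d}\|\cdot\|_{W^{q,\infty}}$. The $W^{q,\infty}$ norm of $y\mapsto k_y(x)$ is $O(h^{-2q})$. Therefore, uniformly on $\mathcal M$,
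$$F=h^{-d}\sum_i\theta_i\,F_h\,k_{y_i}+O(h^{-d-2q}n^{-q/d}).$$

Let $u_i=\Pi_{y_i}(F_h\beta_{y_i})\in E$. By (1),
$$|u_i-F_h\beta_{y_i}|\le Ch^{\kappa-2q}\qquad\text{where }v_{y_i}\le2h^2.$$
The function $g_\lambda(u_i,h^2-v_{y_i})$ uses two nodes in a single hidden layer. By (2), for large $\lambda$ it equals $u_i$ where $v_{y_i}\le h^2$, and it vanishes where $v_{y_i}\ge h^2+2/\lambda$. In between, its absolute value is at most
$$|u_i|\le Ch^{\kappa-2q}+C(\lambda h^2)^{-q}.$$
So for large $\lambda$ it is uniformly within $Ch^{\kappa-2q}$ of $F_hk_{y_i}$.

Take $h=n^{-1/(4d)}$. The total error is $O(h^{2q-d})$, with at most $2n$ nodes per coordinate. For $\kappa\ge4d+6$ we have $2q-d\ge\kappa/4$, which gives the exponent $\kappa/(16d)$.

*Part (ii).* The construction in the proof of Thm 2(i) applies to all small translates $Z+\zeta$, with the same gates and the same error bound. Only the output layer changes. Let $\mathcal H$ be the union of hyperplanes that (G2) assigns to these gates.

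Choose small $\zeta_1,\dots,\zeta_{2d+1}$ such that no $z\in Z$ satisfies $z+\zeta_i\in\mathcal H$ for $d+1$ indices. Almost every choice works. Indeed, fix $d+1$ indices and a hyperplane $\{a_i\cdot z=b_i\}$ for each. A common solution $z$ forces the vector $(b_i-a_i\cdot\zeta_i)_i$ into a linear image of $Z$ in $\mathbb R^{d+1}$, which is a null set.

By compactness there is $\rho>0$ such that every $z\in Z$ satisfies $\operatorname{dist}(z+\zeta_i,\mathcal H)\ge\rho$ for at least $d+1$ indices. Run the $2d+1$ translated ReLU networks in parallel, with $\lambda$ large. By (G2), at every point at least $d+1$ of them have error $O(n^{-a_L})$. Their coordinatewise median then has error $O(n^{-a_L})$ everywhere.

The median of $2d+1$ numbers is a maximum of minima. It is therefore computed by a ReLU network whose size and number $L_d$ of hidden layers depend only on $d$. The composed network has $L+L_d$ hidden layers and $O(n^{1+(D+1)\eta}+m)$ nodes. Since $\eta>0$ is arbitrary, $\alpha_{L+L_d,\infty}\ge a_L$. ∎
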